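\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Span}{span}

\title{Encoding neural networks with compositional tensor trains:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Eigel, Miranda, Nouy and Sommer that
compositional tensor trains encode deep neural networks exactly. The state is
a matrix: affine maps act on its first column and activations act on its rows.
All rank bounds are obtained by freezing variables and counting the functions
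that remain.

The depth, width, lift, retraction and affine ranks are those of the original
statement, under the same hypotheses. So is the rank bound for activations in
the span of the basis. For general activations, the printed parameter count
and the printed rank bound for the activation layers are false. We prove both
with an additive correction and give counterexamples to the uncorrected bounds.
\end{abstract}

\section{Introduction}

This note concerns the exact encoding of deep neural networks (DNNs) by
compositional tensor trains (CTTs), stated in \cite[Theorem~3.10]{EMNS}.
We shorten the proof, close a gap in it, and correct the statement where
this is necessary.

\paragraph{Tensor trains and their compositions.}
The tensor train (TT) format writes a multivariate function as a product of
univariate matrix-valued functions, called cores. Its ranks are the ranks of
unfolding matrices \cite{Ose}, or equivalently the dimensions of minimal
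subspaces \cite{Hac}. Compositions of TTs were proposed in \cite{SO}. Eigel,
Miranda, Nouy and Sommer \cite{EMNS} developed the residual architecture used
here. Their proof of the encoding theorem, the only one we know, goes through
three propositions, on affine maps, concatenation and vectorization. It then
builds a further family of cores for the affine layers.

\paragraph{Substitution of activation functions.}
Replacing each neuron by a small network that computes its activation is a
standard way to compare architectures \cite{Yar,GKNV}. In \cite{EMNS}, each
neuron receives a block of coordinates for this purpose, and we keep that
layout. Since a residual layer retains its input, a block still holds old
intermediate results when it is used again. This is the problem of clearing
scratch space, familiar from reversible computation \cite{Ben}. The proof in
\cite{EMNS} mentions absorbing the retraction of the activation into the
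layers, but it neither carries out nor counts a reset.

\paragraph{Contributions of this paper.}
Our proof needs none of the three propositions and no explicit cores. Its only
tool is the standard description of TT ranks by minimal subspaces, which we
reprove in a few lines. The result compares with the original as follows.
\begin{itemize}
\item The exact encoding, its depth and width, the lift and retraction, and
the ranks of the affine layers are proved as stated. So are the depth, width
and ranks for an activation in the span of the basis.
\item The original parameter count is proved for every representation of the
activation for which the original construction is valid. In general it needs
an extra term, and without that term it is false
(Proposition~\ref{prop:count}).
\item The claim that the activation layers have the ranks of a single
activation is false. These ranks must grow linearly with the width of the
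network (Proposition~\ref{prop:rank}), and we prove a bound of that order.
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:formats} recalls TT ranks, and Section~\ref{sec:ctt} proves
the theorem. Section~\ref{sec:lower} contains the two counterexamples, which
are not used in the proof.

\section{Tensor Formats}\label{sec:formats}

We fix a linearly independent family $\Phi=\{\phi_1,\dots,\phi_n\}$ of
functions $\R\to\R$ that contains $1$ and $x$, and put
$\mathcal V=\Span\Phi$.

\paragraph{Functional tensors.}
A \emph{functional tensor} $\psi:\R^p\to\R^p$ is a linear combination of the
maps $y\mapsto\phi_{i_1}(y_1)\cdots\phi_{i_p}(y_p)\,e_j$. Its number of
\emph{non-zero parameters} $\|\psi\|_0$ is the number of non-zero coefficients
in this combination. For a matrix or a vector, $\|\cdot\|_0$ counts the
non-zero entries.

\paragraph{The tensor train format.}
A TT representation of $\psi$ is a factorization
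\[
  \psi(y)=U_1(y_1)\cdots U_p(y_p),
\]
where $U_k$ is an $r_{k-1}\times r_k$ matrix with entries in $\mathcal V$.
As in \cite{EMNS}, the output index sits on the first core, so that $r_0=p$
and $r_p=1$. Rank bounds given by a single number refer to $r_1,\dots,r_p$.
Freezing the first $k$ variables of $\psi$ produces the space
\[
  W_k(\psi):=\Span\{\psi_j(a,\cdot):1\le j\le p,\ a\in\R^k\},
  \qquad 1\le k\le p,
\]
of functions of $y_{k+1},\dots,y_p$. The next lemma is the functional form of
\cite[Theorem~2.1]{Ose}.

\begin{lemma}[TT ranks]\label{lem:rank}
The TT ranks of $\psi$, that is, the smallest possible $r_k$, are
$r_k(\psi)=\dim W_k(\psi)$.
\end{lemma}

\begin{proof}
The zero map has ranks $0$ by convention, so let $\psi\ne0$. Put $H_0=\psi$,
and let the column $H_k$ list a basis of $W_k(\psi)$, with $H_p=1$. Freezing
$y_k$ in an entry of $H_{k-1}$ gives an element of $W_k(\psi)$. Hence
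$H_{k-1}(y_k,\cdot)=U_k(y_k)H_k$ for some matrix $U_k(y_k)$, and
$\psi=U_1\cdots U_p$. The entries of $U_k$ lie in $\mathcal V$, because the
coordinate functionals on $W_k(\psi)$ are linear combinations of point
evaluations. Conversely, in any representation, $W_k(\psi)$ lies in the span
of the $r_k$ entries of $U_{k+1}\cdots U_p$.
\end{proof}

\section{Compositional Tensor Trains}\label{sec:ctt}

We recall the architecture, show on an example why a reset is needed, and
then prove the encoding theorem.

\subsection{Compositional architectures}

\begin{definition}[Compositional tensors \cite{EMNS}]
A \emph{compositional tensor} of width $p$ with $M$ layers is a map
\[
  \mathfrak R\circ(\Id+\psi_M)\circ\dots\circ(\Id+\psi_1)\circ\mathfrak L,
\]
where the \emph{lift} $\mathfrak L:\R^d\to\R^p$ and the \emph{retraction}
$\mathfrak R:\R^p\to\R^{d_o}$ are linear and the \emph{residuals} $\psi_t$
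are functional tensors. It has $\sum_t\|\psi_t\|_0$ non-zero parameters.
The TT ranks of a layer are those of its residual.
\end{definition}

Let the activation $\sigma:\R\to\R$ be represented by a compositional tensor
of width $p_\sigma$ with layers $S_t=\Id+\chi_t$, $1\le t\le L_\sigma$, in
the sense that
\begin{equation}\label{eq:sigma}
  \sigma(x)=S(x,0,\dots,0)_1,\qquad S:=S_{L_\sigma}\circ\dots\circ S_1 .
\end{equation}
Let $m_\sigma$ be its number of non-zero parameters, and let $\bm r_\sigma$
bound the TT ranks of its layers. We call the last $p_\sigma-1$ coordinates
the \emph{workspace}.

\subsection{Where direct substitution fails}

Take $\Phi=\{1,x\}$ and $\sigma(x)=x+x^2$, represented by
$S_1(u,v)=(u,v+u)$ and $S_2(u,v)=(u+uv,v)$. Then $S(1,0)=(2,1)$ and
$S(2,1)=(8,3)$, whereas $\sigma(\sigma(1))=6$. The construction in
\cite{EMNS} leaves the workspace untouched between activations, so it does
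not encode $\sigma\circ\sigma$ here. It tacitly uses the following property.

\begin{definition}[Reusable representations]
The representation \eqref{eq:sigma} is \emph{reusable} if there is a set
$K\subseteq\R^{p_\sigma-1}$ with $0\in K$ such that $S$ maps $\{x\}\times K$
into $\{\sigma(x)\}\times K$ for every $x\in\R$.
\end{definition}

This holds, for example, if $p_\sigma=1$ or if $S$ returns the workspace to
zero. The theorem below does not assume it.

\subsection{Encoding of neural networks}

Consider a DNN
\[
  f=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1:\R^d\to\R^{d_o},
  \qquad T_\ell(z)=A_\ell z+b_\ell,
\]
with hidden layers of width $p_f\ge d,d_o$, and put $p=p_fp_\sigma$. We view a
state in $\R^p$ as a $p_f\times p_\sigma$ matrix $Y$, read row by row. The
lift writes $x$ at the top of the first column and zeros elsewhere. The
retraction reads the first $d_o$ entries of that column. In $A_\ell-I$, the
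matrix $I=(\delta_{ij})$ has the shape of $A_\ell$.

\begin{theorem}[Encoding of a DNN]\label{thm:main}
With this lift and retraction, $f$ is a compositional tensor of width $p$ with
$L+(L-1)L_\sigma$ layers, namely $L$ affine layers and $(L-1)L_\sigma$
activation layers. Put $\nu=0$ if \eqref{eq:sigma} is reusable or $L\le2$,
and $\nu=L-2$ otherwise.
\begin{enumerate}[label=(\roman*)]
\item The number of non-zero parameters is at most
\[
  \sum_{\ell=1}^{L}\bigl(\|A_\ell-I\|_0+\|b_\ell\|_0\bigr)
  +(L-1)p_fm_\sigma+\nu\,p_f(p_\sigma-1),
\]
with equality if $\nu=0$.
\item The affine layers have TT ranks bounded by $(p,p_f,\dots,p_f)$.
\item Each activation layer applies one map $\Id+\chi$ to all rows. The ranks
of $\chi$ are bounded by $\bm r_\sigma$, except in $\nu$ layers, where they
are at most $p_\sigma$. The rank of the whole layer after the entry $(i,j)$
is at most $r_j(\chi)+(p_f-1)p_\sigma$.
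\item If $\sigma\in\Span\Phi$, one can take $p_\sigma=L_\sigma=1$. The
encoding then has $2L-1$ layers and width $p_f$, and all layers have TT ranks
bounded by $(p,p_f,\dots,p_f)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z$ be the first column of $Y$, and let $P(u)=(u_1,0,\dots,0)$ for
$u\in\R^{p_\sigma}$.

\paragraph{The layers.}
To apply $T_\ell$, add $(A_\ell-I)z+b_\ell$ to $z$, where $A_\ell-I$ and
$b_\ell$ are padded with zeros to sizes $p_f\times p_f$ and $p_f$. To apply
$\sigma$, apply to every row the $L_\sigma$ maps
\[
  S_1\circ P,\quad S_2,\quad\dots,\quad S_{L_\sigma}
\]
in turn. By \eqref{eq:sigma}, this replaces $z$ by $\sigma(z)$, whatever the
other columns contain. Alternating the two operations therefore computes $f$.
We omit $P$ in the first activation, where the workspaces are still zero. In
the reusable case we omit it everywhere, since the workspaces stay in $K$.
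Thus $P$ occurs in $\nu$ layers.

\paragraph{Non-zero parameters.}
Since $1,x\in\Phi$, an affine residual is a functional tensor with
$\|A_\ell-I\|_0+\|b_\ell\|_0$ non-zero parameters, and applying $\Id+\chi$ to
all rows costs $p_f\|\chi\|_0$. The residual of $S_1\circ P$ is
\begin{equation}\label{eq:reset}
  \chi_1(u_1,0,\dots,0)-(0,u_2,\dots,u_{p_\sigma}).
\end{equation}
Setting variables to zero turns each basis term into a multiple of a basis
term. So \eqref{eq:reset} is a functional tensor with at most
$\|\chi_1\|_0+p_\sigma-1$ non-zero parameters. Summing gives (i).

\paragraph{TT ranks.}
We freeze the first $k\ge1$ variables and apply Lemma~\ref{lem:rank}. The
components of an affine residual then lie in $\Span\{1,z_2,\dots,z_{p_f}\}$,
which gives (ii). Likewise, those of \eqref{eq:reset} lie in
$\Span\{1,u_2,\dots,u_{p_\sigma}\}$. If an activation residual is frozen up to
the entry $(i,j)$, then row $i$ contributes $W_j(\chi)$. Every other row
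contributes at most $p_\sigma$ dimensions: the constants if it is frozen, and
its $p_\sigma$ components if it is not. This gives (iii). For (iv), take
$\chi_1=\sigma-\Id$; the bound in (iii) is then at most $1+(p_f-1)=p_f$.
\end{proof}

\begin{remark}[The original count]
For $\nu=0$, part (i) is the formula of \cite{EMNS}. This covers every
representation for which the construction without $P$ encodes all networks.
Indeed, take $p_f=1$, constant maps $T_1,\dots,T_{L-1}$ and $T_L=\Id$. The set
$K$ of all workspaces reached by these networks shows that such a
representation is reusable.

In case (iv) one has $m_\sigma=\|\sigma-\Id\|_0\le n$. The value $m_\sigma=1$
given in \cite{EMNS} holds when $\sigma-\Id$ is a non-zero multiple of a basis
function, which for non-affine $\sigma$ can be arranged by a change of basis
in $\mathcal V$. For the ReLU and $\Phi=\{1,x,|x|\}$, the value is $2$.
\end{remark}

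\begin{remark}[Ranks per neuron]
If the bound $\bm r_\sigma$ in \cite{EMNS} is read as a bound for one neuron
rather than for a layer, part (iii) gives it in all but $\nu$ layers. Moving
$P$ into the preceding affine layer gives it in all layers, with the same
depth, width and bound (i). The rank bound of those $\nu$ affine layers then
becomes $p$. We do not know whether, for $\nu>0$, the per-neuron bound
$\bm r_\sigma$ and the affine bound $p_f$ can always be met together.
\end{remark}

\begin{remark}[Approximation spaces]
For fixed $\sigma$, $\Phi$ and $p_f$, the encoding has $\mathcal O(L)$ layers
of bounded rank, hence $\mathcal O(L)$ core entries. This is all that the
embedding of approximation spaces in \cite[Remark~3.15]{EMNS} requires, so the
corrections do not affect it.
\end{remark}

\section{Necessity of the Corrections}\label{sec:lower}

The statement in \cite{EMNS} has neither the term $(p_f-1)p_\sigma$ of (iii)
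nor the term $\nu\,p_f(p_\sigma-1)$ of (i). We show that neither can be
dropped, even with a different construction.

\subsection{Ranks of the activation layers}

\begin{proposition}[Ranks grow with the width]\label{prop:rank}
Let $\sigma$ be non-affine and $f(x)=(\sigma(x_1),\dots,\sigma(x_{p_f}))$. If
a compositional tensor of any width represents $f$ and has at most $M$
non-affine layers, then one of these layers has $r_1\ge p_f/(nM)$.
\end{proposition}

\begin{proof}
Regard the state coordinates as functions of $x$. Let $E$ be the span of the
affine functions of $x$ and of all coordinates computed so far. The lift and
the affine layers do not enlarge $E$. The components of a residual
$U_1\cdots U_p$ lie in the span of the $nr_1$ products of some $\phi_i(y_1)$
with an entry of $U_2\cdots U_p$. So a non-affine layer raises $\dim E$ by at
most $nr_1$. At the end, $E$ contains $\sigma(x_1),\dots,\sigma(x_{p_f})$,
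which are linearly independent modulo affine functions. Hence $\dim E$ has
risen by at least $p_f$.
\end{proof}

This $f$ is a DNN with $L=2$, so an encoding as in the theorem has at most
$L_\sigma$ non-affine layers. Their ranks cannot be bounded by $\bm r_\sigma$
once $p_f>nL_\sigma\max\bm r_\sigma$.

\subsection{Number of non-zero parameters}

Let $N=13$, $\Phi=\{1,x,x^N\}$ and $\sigma(x)=x+x^{N^2}$. The layers
$(u,v)\mapsto(u,v+u^N)$ and $(u,v)\mapsto(u+v^N,v)$ represent $\sigma$ with
$p_\sigma=L_\sigma=m_\sigma=2$. The network $f=\sigma\circ\sigma$ has $L=3$,
$p_f=1$ and $T_\ell=\Id$. For it, the formula of \cite{EMNS} gives four
non-zero parameters, and Theorem~\ref{thm:main} gives five.

\begin{proposition}[Four parameters do not suffice]\label{prop:count}
Every compositional tensor of width $2$ with lift $x\mapsto(x,0)$ and
retraction $y\mapsto y_1$ that represents $f$ has at least five non-zero
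parameters, whatever its depth.
\end{proposition}

\begin{proof}
Suppose that there are at most four. The state is a pair of real polynomials
in $x$. Discard the layers that leave this pair unchanged, and call the others
\emph{steps}. Let $D_t\ge1$ be the larger of the two degrees after step $t$.
Then $D_0=1$ and $D_t\le2ND_{t-1}$. Since $\deg f=N^4>8N^3$, there are exactly
four steps, and each adds to one coordinate a single non-zero term
$c\,y_1^iy_2^j$ with $i,j\in\{0,1,N\}$. Let $w_t$ and $u_t$ be the values of
that coordinate before and after step $t$, and put $u_0=x$. As $D_3<N^4$, we
have $u_4=f$ and $D_4=N^4$.

\paragraph{The form of the steps.}
In step $t$, the coordinate holding $u_{t-1}$ has exponent $N$. Otherwise we
would have $D_1\le1$ if $t=1$, and
$D_t\le D_{t-1}+ND_{t-2}\le3ND_{t-2}$ if $t\ge2$, because step $t-1$ did not
change the other coordinate. In both cases $D_4\le12N^3<N^4$, which is false.

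By induction, $\deg u_t=D_t\ge ND_{t-1}$, with equality only if the other
factor of the added term is constant. Since $D_4=N^4$, equality always holds.
As $N$ is odd, there are real numbers $\gamma_t\ne0$ such that
\begin{equation}\label{eq:steps}
  u_t=(\gamma_tu_{t-1})^N+w_t,\qquad \deg w_t\le\deg u_{t-1}=N^{t-1}.
\end{equation}

\paragraph{Reading the steps backwards.}
A real polynomial has at most one decomposition $a^N+w$ with $a$ non-constant
and $\deg w\le\deg a$. Indeed, two such decompositions give polynomials $a,b$
of the same degree $e\ge1$ with $\deg(a^N-b^N)\le e$. Now
$a^N-b^N=(a-b)\sum_{i=0}^{N-1}a^ib^{N-1-i}$. The sum has degree $(N-1)e>e$,
because $1+s+\dots+s^{N-1}$ has no real root. Hence $a=b$.

We apply this to \eqref{eq:steps} for $t=4,3,2,1$. Since
$u_4=(\sigma^N)^N+\sigma$, the polynomial $u_3$ is a scalar multiple of
$\sigma^N$. Hence $w_3=0$, and $u_2$ is a scalar multiple of
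$\sigma=(x^N)^N+x$. Hence $u_1$ is a scalar multiple of $x^N$, and $w_1=0$.
The first step therefore writes to the second coordinate. From then on each
coordinate equals one of the non-zero polynomials $u_t$, which contradicts
$w_3=0$.
\end{proof}

\end{document}
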